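# SHARP CONVERGENCE CONDITIONS FOR NEWTON-LIKE METHODS WITH GENERALIZED HÖLDER DERIVATIVE IN SCALES OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Cianciaruso's semilocal convergence theorem for the approximations $x_{n+1}=x_n-A(x_n)^{-1}f(x_n)$ to operators $A(x)$ with unbounded inverse. The inverse may lose an amount $\delta$ of regularity in a scale of Banach spaces, at the cost of a factor $\Psi(\delta)$. The original theorem is the case of a constant scale.

We then determine how far this extension can go when the modulus of continuity $\omega_f$ of $f'$ is concave, and $\Psi$ is log-convex and grows at least like a power of $1/\delta$. Suppose that $A(x)$ approximates $f'(x)$ with relative error at most $q$, where $0<q<1$. Then a small initial residual guarantees convergence in all scales if and only if $\int_0\Psi^{-1}(1/\omega_f(t))\,dt/t<\infty$. We also find the corresponding condition for Newton's method. For a Hölder derivative the two conditions become $\int_0\log\Psi<\infty$ and $\int_0\log\log\Psi<\infty$, respectively.

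**Key Words and Phrases:** Newton-like approximations, generalized Hölder hypotheses, scales of Banach spaces, Dini condition, Brjuno condition.

**2020 Mathematics Subject Classification:** 65J15, 47J25, 47J07.

## 1. Introduction

Given a Fréchet differentiable operator $f$ between Banach spaces, consider the equation

$$f(x)=0\tag{1}$$

and the Newton-like approximations

$$x_{n+1}=x_n-A(x_n)^{-1}f(x_n),\quad n\ge0,\tag{2}$$

in which a linear operator $A(x)$ takes the place of $f'(x)$.

Kantorovich's theorem [10] was carried over to (2) by Rheinboldt [14] in 1968, by Dennis [8] in 1971 and by Yamamoto [16] in 1987, under Lipschitz hypotheses. Argyros [1] in 2002 and Cianciaruso [6] in 2004 allowed $f'$ a general modulus of continuity $\omega_f$. Finer majorizing sequences and restricted domains have also been used to weaken the smallness condition on $f(x_0)$; see [2], [3], [4]. These theorems work in one pair of spaces, and they exclude problems in which solving the linear equation costs regularity.

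Such problems belong to the theory of Kolmogorov, Nash and Moser (see [11]). In 1975 Zehnder [18] gave an abstract theorem in scales of spaces. It assumes a quadratic remainder, a loss of power type, and an approximate inverse whose error is proportional to the residual. Much larger losses are treated by Brjuno [5], Rüssmann [15] and Pöschel [12], and Yoccoz [17] proved that Brjuno's condition is optimal in Siegel's linearization problem.

These convergence proofs rest on an order of convergence greater than one. That order is not available if $\omega_f$ is weaker than every power, or if $A(x)$ has a fixed relative error, and [6] allows both. There are linearly convergent schemes for small divisor problems [13], but they use truncations of Fourier series. Ekeland's theorem for tame maps [9] needs no modulus of continuity, but it gives existence and not the convergence of (2).

In Section 2 we extend the main theorem of [6] to inverses which lose an amount $\delta$ of regularity at the cost of a factor $\Psi(\delta)$. Our main result is Theorem 3.1. For concave $\omega_f$ and log-convex $\Psi$ of at least power growth, it gives necessary and sufficient conditions for a small residual to guarantee convergence. In the two basic cases the conditions are as follows.

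| | Newton's method | fixed relative error $0<q<1$ |
|---|---|---|
| $\Psi(\delta)=C\delta^{-\tau}$ | $\int_0\omega_f(t)^{1/\tau}\,dt/t<\infty$ | $\int_0\omega_f(t)^{1/\tau}\,dt/t<\infty$ |
| $\omega_f(t)=Kt^\theta$ | $\int_0\log\log\Psi(\delta)\,d\delta<\infty$ | $\int_0\log\Psi(\delta)\,d\delta<\infty$ |

Sufficiency is proved in Section 3, with explicit smallness conditions and error bounds. Necessity is proved in Section 4. There we also give a quadratic problem to which our theorem applies, although the hypotheses of [6] fail in every norm.

The device of spending a summable sequence of losses is classical [11], [18]. The sufficiency of the log-log condition in the table is essentially the argument of [5], [15], [12]. To our knowledge, the criteria for a general modulus and for a fixed relative error are new, as are the two converse results.

We claim no new constants for a single pair of spaces. Necessity refers to the class of all scales; for the usual scale with exponential weights we give only the two examples at the end of the paper.

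## 2. Convergence of the Newton-like approximations in a scale of Banach spaces

We first state the result to be extended. Let $f$ be a continuous map of the closed ball of center $x_0$ and radius $R$ in $X$ into $Y$, differentiable in the interior. Let $A(x_0)$ be invertible, and suppose that at interior points

$$\|A(x_0)^{-1}(f'(x)-f'(y))\|\le\omega_f(\|x-y\|),\tag{3}$$
$$\|A(x_0)^{-1}(A(x)-A(x_0))\|\le\omega_A(\|x-x_0\|),\tag{4}$$
$$\|A(x_0)^{-1}(f'(x)-A(x))\|\le\omega(\|x-x_0\|).\tag{5}$$

Here $\omega_f,\omega_A,\omega$ are increasing, and $\omega_f$ vanishes at $0$ only. Put $a=\|A(x_0)^{-1}f(x_0)\|$, which we may assume positive, and

$$\Omega(t)=\int_0^t\omega_f(u)\,du,\qquad \varphi_\alpha(r)=\alpha\,\Omega(r)-(1-\omega_A(0)-\omega(0))r+a,$$
$$r_0=0,\qquad r_{n+1}=r_n+\frac{\varphi_\alpha(r_n)}{1-\omega_A(r_n)}.$$

Let $r_\alpha$ be the least zero of $\varphi_\alpha$. The parameter $\alpha$ is the least number $\ge1$ such that

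$$\Omega(v-u)+\big(\omega(u)-\omega(0)+\omega_A(u)-\omega_A(0)\big)(v-u)\le\alpha\big(\Omega(v)-\Omega(u)\big)\tag{6}$$

whenever $r_1\le u\le r_\alpha$ and $v=u+\varphi_\alpha(u)/(1-\omega_A(u))$.

**Theorem 2.1** ([6, Theorem 3.2]). *If $\varphi_\alpha(R)\le0$ and $\omega_A(r_\alpha)<1$, then $r_n$ increases to $r_\alpha$, the approximations (2) converge to a solution $x_*$ of (1), and*
$$\|x_{n+1}-x_n\|\le r_{n+1}-r_n,\qquad\|x_n-x_*\|\le r_\alpha-r_n.$$

We now describe our setting. A *scale of length $S$*, where $0<S\le1$, is a family of Banach spaces $(X_s)_{0\le s\le S}$ such that $X_s\subset X_{s'}$ and $\|\cdot\|_{s'}\le\|\cdot\|_s$ for $s'\le s$. Let $(X_s)$ and $(Y_s)$ be two such scales, let $x_0\in X_S$, and put

$$B_s=\{x\in X_s:\|x-x_0\|_s<R\}.$$

We suppose that, for every $s$, the operator $f$ maps the closure of $B_s$ continuously into $Y_s$ and is Fréchet differentiable on $B_s$. For $x\in B_0$, let $A(x):X_0\to Y_0$ be linear and injective. If $x\in B_s$ and $0<\delta\le s$, we require $A(x)^{-1}$ to be defined on $Y_s$ with values in $X_{s-\delta}$.

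In place of (3)–(5) we assume, for $x,x'\in B_s$, $y\in Y_s$ and $0<\delta\le s$,

$$\|f'(x)-f'(x')\|_{\mathcal L(X_s,Y_s)}\le\omega_f(\|x-x'\|_s),\tag{7}$$
$$\|A(x)^{-1}y\|_{s-\delta}\le\Psi(\delta)\,\beta(\|x-x_0\|_s)\,\|y\|_s,\tag{8}$$
$$\|(f'(x)-A(x))A(x)^{-1}y\|_{s-\delta}\le q(\|x-x_0\|_s)\,\|y\|_s.\tag{9}$$

Here $\Psi:\,]0,1]\to[1,\infty[$, and $\beta>0$ and $q\ge0$ are nondecreasing functions on $[0,R[$. Condition (8) is of Mysovskikh type (see [10]). Condition (9) measures the error of $A(x)$ on the residual, as in [7].

**Theorem 2.2.** *Assume (7)–(9). Let $\delta_n>0$ satisfy $\sum\delta_n\le S$, and put $s_n=S-\sum_{k<n}\delta_k$ and $s_*=\lim s_n$. Suppose that the numbers $t_n<R$ and $\varepsilon_n$ satisfy $t_0=0$, $\varepsilon_0\ge\|f(x_0)\|_S$ and*

$$t_{n+1}-t_n\ge\Psi(\delta_n)\beta(t_n)\varepsilon_n,\qquad \varepsilon_{n+1}\ge q(t_n)\varepsilon_n+\Omega(t_{n+1}-t_n).\tag{10}$$

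*Then the approximations (2) are well defined, $x_n\in B_{s_n}$, and $x_n$ converges in $X_{s_*}$ to a solution $x_*$ of (1). With $t_*=\lim t_n$ we have*

$$\|f(x_n)\|_{s_n}\le\varepsilon_n,\qquad\|x_{n+1}-x_n\|_{s_{n+1}}\le t_{n+1}-t_n,\qquad\|x_n-x_*\|_{s_*}\le t_*-t_n.$$

**Proof.** Suppose that $\|x_n-x_0\|_{s_n}\le t_n$ and $\|f(x_n)\|_{s_n}\le\varepsilon_n$, as is true for $n=0$. By (8) and (10), the step $d_n=-A(x_n)^{-1}f(x_n)$ satisfies $\|d_n\|_{s_{n+1}}\le t_{n+1}-t_n$. Hence $\|x_{n+1}-x_0\|_{s_{n+1}}\le t_{n+1}$, and the segment from $x_n$ to $x_{n+1}$ lies in $B_{s_{n+1}}$. Write

$$f(x_{n+1})=(f'(x_n)-A(x_n))d_n+\big[f(x_{n+1})-f(x_n)-f'(x_n)d_n\big].$$

In $Y_{s_{n+1}}$ the first term has norm at most $q(t_n)\varepsilon_n$, by (9). The second has norm at most $\Omega(t_{n+1}-t_n)$, by (7) and the mean value inequality. This completes the induction.

The sequence $t_n$ is nondecreasing and bounded, so $x_n$ converges in $X_{s_*}$ with the stated bound. Finally $\varepsilon_n\le(t_{n+1}-t_n)/\beta(0)\to0$, and continuity gives $f(x_*)=0$. $\square$

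**Remark.** Theorem 2.2 contains the assertions of Theorem 2.1 about $x_n$. Take $X_s=X$, and take $Y_s=Y$ with the norm $\|A(x_0)^{-1}y\|$. Replace $R$ by $r_\alpha$. By Banach's lemma, (3)–(5) imply (7)–(9) with

$$\Psi=1,\qquad\beta=\frac1{1-\omega_A},\qquad q=\frac{\omega}{1-\omega_A}.$$

Put $t_n=r_n$ and $\varepsilon_n=\varphi_\alpha(r_n)$. The first relation in (10) is then an equality. The second becomes

$$\varphi_\alpha(r_{n+1})\ge\omega(r_n)(r_{n+1}-r_n)+\Omega(r_{n+1}-r_n).\tag{11}$$

For $n\ge1$ this is (6) rearranged, and for $n=0$ it follows from $\alpha\ge1$. It also shows that $\varphi_\alpha(r_n)>0$, so that $t_n<r_\alpha$. Taking equalities in (10) gives a finer majorizing sequence, of the kind used in [2], [3].

## 3. Convergence of the Newton-like approximations under integral conditions

When $\Psi$ is unbounded, sequences satisfying (10) need not exist, however small the residual is. We now determine when a small residual is enough for convergence.

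From here on $\beta=1$, since a bounded $\beta$ can be absorbed into $\Psi$, and $q\in[0,1[$ is a constant. We make the following standing assumptions.

- The modulus $\omega_f:[0,\infty[\,\to[0,\infty[$ is continuous, concave and nondecreasing, and vanishes at $0$ only.
- The function $\Psi$ is continuous, $\log\Psi$ is convex, and $\delta^\gamma\Psi(\delta)$ is nonincreasing for some $\gamma>0$.

The functions $C\delta^{-\tau}$ and $C\exp(\delta^{-\kappa})$, with $C\ge1$ and $\tau,\kappa>0$, are examples of such $\Psi$. The assumptions imply that $\Psi$ has a decreasing inverse on $[\Psi(1),\infty[$, and that

$$\omega_f(ct)\ge\min\{1,c\}\,\omega_f(t)\qquad(c,t\ge0),\tag{12}$$
$$\Psi^{-1}(y)\le c^{1/\gamma}\,\Psi^{-1}(cy)\qquad(c\ge1,\ y\ge\Psi(1)).\tag{13}$$

For $t>0$ we introduce the scalar functions

$$\lambda(t)=\Psi^{-1}\Big(\frac1{\omega_f(t)}\Big),\qquad
\mu(t)=\min\left\{\frac{\delta}{-\log\big(\Psi(\delta)\omega_f(t)\big)}:\ 0<\delta\le1,\ \Psi(\delta)\omega_f(t)\le\frac1e\right\}.$$

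They are defined when $\Psi(1)\omega_f(t)\le1$ and $\Psi(1)\omega_f(t)\le1/e$, respectively, and both are nondecreasing. Put

$$I(t)=\int_0^t\lambda(u)\,\frac{du}u,\qquad J(t)=\int_0^t\mu(u)\,\frac{du}u.$$

Each of these is either finite for all small $t$ or infinite for all small $t$.

Fix $R$ and $S$. We say that $(\omega_f,\Psi,q)$ has the *convergence property* if there is $a>0$ for which the following holds. For all scales of length $S$, and all $f,A,x_0$ satisfying (7)–(9) and $\|f(x_0)\|_S\le a$, the approximations (2) are well defined, remain in $B_0$, and converge in $X_0$ to a solution of (1).

**Theorem 3.1.** *Let $\omega_f$ and $\Psi$ satisfy the standing assumptions.*

*(i) If $0<q<1$, the convergence property holds if and only if $I$ is finite.*

*(ii) If $q=0$, the convergence property holds if and only if $J$ is finite.*

The theorem follows from four quantitative statements. Propositions 3.2 and 3.3 give sufficiency, and Propositions 4.1 and 4.2 give necessity. To state them, put $W(t)=t\,\omega_f(t)$. This is an increasing homeomorphism of $[0,\infty[$, and $W\ge\Omega$. Given $a>0$, define $h$ by

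$$W(h)=a.$$

**Proposition 3.2.** *Assume (7)–(9) and $\|f(x_0)\|_S\le a$. Let $q<\rho<1$, and suppose that*

$$\Psi(1)\omega_f(h)\le\rho-q,\qquad h\le(1-\sqrt\rho)R,\qquad I(h)\le\frac S2\,(\rho-q)^{1/\gamma}\log\frac1\rho.$$

*Then the approximations (2) remain in $B_0$ and converge to a solution $x_*$ of (1), with*

$$\|f(x_n)\|_0\le a\rho^n,\qquad\|x_n-x_*\|_0\le\frac{h\,\rho^{(n+1)/2}}{1-\sqrt\rho}.$$

**Proof.** Define $h_n$ by $W(h_n)=(\rho-q)\rho^na$. By (12) we have $W(ch)\ge c^2a$ for $c\le1$, so $h_n\le h\rho^{(n+1)/2}$. We may therefore define $\delta_n$ by

$$\Psi(\delta_n)=\frac{\rho-q}{\omega_f(h_n)}.$$

By (13) and the monotonicity of $\lambda$,

$$(\rho-q)^{1/\gamma}\delta_n\le\lambda\big(h\rho^{(n+1)/2}\big)\le\frac2{\log(1/\rho)}\int_{h\rho^{(n+1)/2}}^{h\rho^{n/2}}\lambda(u)\,\frac{du}u.$$

Summation gives $\sum\delta_n\le S$.

Put $\varepsilon_n=a\rho^n$ and $t_n=\sum_{k<n}h_k$. Then $t_n<R$, and

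$$\Psi(\delta_n)\varepsilon_n=h_n,\qquad q\varepsilon_n+\Omega(h_n)\le q\varepsilon_n+W(h_n)=\varepsilon_{n+1}.$$

Theorem 2.2 now gives the result. $\square$

For $q=0$, it can be better to accept a larger loss in one step in exchange for a much smaller residual. The function $\mu$ measures the best rate of this exchange.

**Proposition 3.3.** *Assume (7)–(9) with $q=0$, and $\|f(x_0)\|_S\le a$. Suppose that*

$$h\le\min\{1,\omega_f(1),R\},\qquad\Psi(1)\omega_f(h^{1/3})\le\frac1e,\qquad J(h^{1/3})\le\frac S3.$$

*Then the approximations (2) remain in $B_0$ and converge to a solution $x_*$ of (1), with $\|x_n-x_*\|_0\le he^{-n}$.*

**Proof.** Put $h_0=h$. Given $h_n$, let $\delta_n$ attain the minimum which defines $\mu(h_n)$, and put $h_{n+1}=\Psi(\delta_n)W(h_n)$. Then

$$h_{n+1}\le\frac{h_n}e,\qquad\delta_n=\mu(h_n)\log\frac{h_n}{h_{n+1}}.$$

By (12), $h_{n+1}\ge\omega_f(1)h_n^2\ge h_n^3$. Thus $h_n\le u^{1/3}$ for $u\in[h_{n+1},h_n]$, and

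$$\sum_n\delta_n\le\int_0^h\mu(u^{1/3})\,\frac{du}u=3J(h^{1/3})\le S.$$

The numbers $\varepsilon_n=W(h_n)$ and $t_n=h_1+\dots+h_n$ satisfy (10). Moreover $t_n<h\le R$ and $t_*-t_n\le he^{-n}$. Theorem 2.2 applies. $\square$

If $I$, respectively $J$, is finite, the hypotheses of the corresponding proposition hold for all small $a$. This proves sufficiency in Theorem 3.1.

## 4. Necessity of the integral conditions

We begin with Newton's method, for which a one-dimensional example is enough. We use the function

$$p(x)=2x+\frac{\sin2\pi x}{2\pi}.$$

It satisfies

$$1\le p'\le3,\qquad|p'(x)-p'(y)|\le2\pi\min\{1,|x-y|\}.\tag{14}$$

Since $p(\pm\frac12)=\pm1$ and $p'(\pm\frac12)=1$, Newton's method for $p$ interchanges $\frac12$ and $-\frac12$.

**Proposition 4.1.** *Suppose that*

$$h<R,\qquad\Psi(1)\omega_f(h)\le\frac1e,\qquad J(h)>3(2\pi e)^{1/\gamma}S.$$

*Then there are one-dimensional scales of length $S$ and an operator $f$ such that (7)–(9) hold with $A=f'$ and $q=0$, $\|f(x_0)\|_S\le a$, and the approximations (2) form a cycle of period two.*

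**Proof.** Put $C_0=3(2\pi e)^{1/\gamma}$. We first show that

$$\mu(t)\log\frac{2\pi}{\Psi(\delta)\omega_f(t)}\le C_0\,\delta\qquad(0<t\le h,\ 0<\delta\le1).\tag{15}$$

Write $w=\Psi(\delta)\omega_f(t)$.

- If $w\ge2\pi$, the left side is not positive.
- If $w\le1/e$, then $\log(2\pi/w)\le3\log(1/w)$, so the left side is at most $3\delta$.
- If $1/e<w<2\pi$, then $\log(2\pi/w)<3$, and (13) gives $\mu(t)\le\Psi^{-1}\big(1/(e\,\omega_f(t))\big)\le(2\pi e)^{1/\gamma}\delta$.

This proves (15). Now define, for $t>0$,

$$T_\delta(t)=\frac{\Psi(\delta)W(t)}{2\pi},\qquad V(t)=\int_{\min\{t,h\}}^h\mu(u)\,\frac{du}u.$$

We claim that

$$V(T_\delta(t))\le V(t)+C_0\,\delta.\tag{16}$$

Let $t\le h$. If $T_\delta(t)\ge t$, the claim is clear. Otherwise $V(T_\delta(t))-V(t)\le\mu(t)\log(t/T_\delta(t))$, and (15) applies. The case $t>h$ follows from the case $t=h$, because $T_\delta$ is increasing and $V$ is nonincreasing.

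For $0\le s\le S$ put

$$D(s)=\inf\big\{T_{\delta_n}\circ\dots\circ T_{\delta_1}(h):\ n\ge0,\ \delta_i>0,\ \delta_1+\dots+\delta_n\le S-s\big\},\qquad E(s)=\frac{W(D(s))}{2\pi}.$$

By (16), every number $t$ in these sets satisfies $V(t)\le C_0S$, whereas $V(0+)=J(h)>C_0S$. Hence $D(0)>0$. The functions $D$ and $E$ are nondecreasing, and $D(S)=h$. Appending one more map to a composition gives

$$D(s-\delta)\le T_\delta(D(s))=\Psi(\delta)E(s).\tag{17}$$

Let $X_s$ and $Y_s$ be the real line with the norms $D(s)|x|$ and $E(s)|y|$. Take $f=p$ and $x_0=\frac12$. By (14) and (12),

$$\|f'(x)-f'(x')\|_{\mathcal L(X_s,Y_s)}\le\min\{1,|x-x'|\}\,\omega_f(D(s))\le\omega_f(\|x-x'\|_s).$$

Condition (8) follows from (17) and $p'\ge1$, and (9) is trivial. Finally $\|f(x_0)\|_S=E(S)\le a$, and $x_n=(-1)^n/2$. $\square$

When $q>0$, one component of the residual can decay slowly. In the next construction this component starts a succession of bursts of growth, each of which uses up a part of the scale.

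**Proposition 4.2.** *Let $0<q<1$, and suppose that*

$$0<a\le\min\{1,R^{-1/2}\},\qquad\Psi(1)\omega_f(a)\le1,\qquad I(a^3q^3)>12\,S\,(8/q)^{1/\gamma}\log\frac1q.$$

*Then there are finite-dimensional scales of length $S$ and operators $f$, $A$, defined on the whole space, such that (7)–(9) hold, $\|f(x_0)\|_S=a$, and $\|x_N-x_0\|_0>R$ for some $N$.*

**Proof.** *Step 1: the stages.* Put $n_0=0$ and $s_0=S$. Given $n_i$ and $s_i$, let

$$b_i=aq^{n_i+1},\qquad\delta_i=\Psi^{-1}\Big(\frac8{q\,\omega_f(b_i^3)}\Big).$$

Then $\Psi(\delta_i)>8\Psi(1)$, so $\delta_i<1$. Since $\log\Psi$ is convex and strictly decreasing, there is $k_i>0$ such that

$$\Psi(\delta)\ge\Psi(\delta_i)\,e^{k_i(\delta_i-\delta)}\qquad(0<\delta\le1).\tag{18}$$

Put

$$L_i=\Big\lceil\frac{4\log(1/b_i)}{k_i\delta_i}\Big\rceil,\qquad n_{i+1}=n_i+L_i,\qquad s_{i+1}=s_i-\frac{L_i\delta_i}4.$$

By (13) and the monotonicity of $\lambda$,

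$$\sum_iL_i\delta_i\ge\Big(\frac q8\Big)^{1/\gamma}\sum_{n\ge0}\lambda(a^3q^{3n+3})\ge\Big(\frac q8\Big)^{1/\gamma}\frac{I(a^3q^3)}{3\log(1/q)}>4S.$$

Hence there is a first index $m$ with $s_m\le0$. Put $N=n_m$.

*Step 2: the weights.* Each $n\in\{1,\dots,N\}$ can be written uniquely as $n=n_i+1+j$, with $i<m$ and $0\le j<L_i$. For $s\ge s_{i+1}$ put

$$E_n(s)=b_i\,e^{k_i(j\delta_i+s-s_i)},\qquad D_n(s)=\tfrac12\Psi(\delta_i)\,e^{k_i\delta_i}E_n(s).$$

For $s<s_{i+1}$ put $E_n(s)=\eta_n$ and $D_n(s)=\eta_n/2$. The numbers $\eta_n>0$ are chosen successively, so small that

$$\eta_n\le E_n(s_{i+1}),\qquad\eta_{n+1}\le\tfrac q4W(\eta_n/2).$$

All these functions are positive and nondecreasing in $s$. They have the following properties.

- (a) $D_n(s-\delta)\le\frac12\Psi(\delta)E_n(s)$.
- (b) $E_{n_i+1}(s)\le aq^{n_i+1}$ for $s\le s_i$.
- (c) $E_{n+1}(s)\le\frac q4W(D_n(s))$ for $n_i<n<n_{i+1}$ and all $s$.
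- (d) $D_{n_{i+1}}(s)>R$ for $s\ge s_{i+1}$.

Property (a) follows from (18) if $s-\delta\ge s_{i+1}$, and from $\eta_n\le E_n(s)$ otherwise. Property (b) holds because $E_{n_i+1}(s_i)=b_i$.

In (c) only the case $s\ge s_{i+1}$ needs proof. Here $L_i\ge2$, so $L_ik_i\delta_i<8\log(1/b_i)$. It follows that $D_n(s)\ge E_n(s)\ge b_i^3$, and therefore

$$\tfrac q4W(D_n(s))\ge\tfrac q4\,\omega_f(b_i^3)\cdot\tfrac12\Psi(\delta_i)E_{n+1}(s)=E_{n+1}(s).$$

For (d) we have $D_{n_{i+1}}(s)\ge b_i\exp(\frac34L_ik_i\delta_i)\ge b_i^{-2}>R$.

*Step 3: the operator $f$.* On $\mathbb R^{2N+1}$ use the coordinates $z,\xi_1,\zeta_1,\dots,\xi_N,\zeta_N$. The norms of $X_s$ and $Y_s$ are, respectively,

$$\max_n\big\{\eta|z|,\ D_n(s)|\xi_n|,\ \eta|\zeta_n|\big\},\qquad
\max_n\big\{a|z|,\ E_n(s)|\xi_n|,\ \tfrac14W(D_n(s))|\zeta_n|\big\},$$

where $\eta>0$ is fixed below. Let $\chi(t)$ equal $0$ for $t\le0$, $2t^2-t^3$ for $0\le t\le1$, and $t$ for $t\ge1$. Then

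$$\chi(0)=\chi'(0)=0,\qquad\chi(1)=\chi'(1)=1,\qquad|\chi'(t)-\chi'(t')|\le4\min\{1,|t-t'|\}.$$

Let $f$ leave $z$ and all the $\xi_n$ unchanged, and replace each $\zeta_n$ by $\zeta_n+\chi(\xi_n)$. By (12),

$$\|f'(x)-f'(x')\|_{\mathcal L(X_s,Y_s)}\le\max_n\ \min\{1,|\xi_n-\xi_n'|\}\,\omega_f(D_n(s))\le\omega_f(\|x-x'\|_s),$$

which is (7).

The matrices $f'(x)^{-1}$ have uniformly bounded entries and leave the coordinates $\xi_n$ unchanged. Choose $\eta$ so small that the coordinates $z,\zeta_n$ of $f'(x)^{-1}y$, multiplied by $\eta$, never exceed $\frac12\|y\|_0$ in modulus. Then (a) gives

$$\|f'(x)^{-1}y\|_{s-\delta}\le\tfrac12\Psi(\delta)\|y\|_s\qquad\text{for all }x.\tag{19}$$

*Step 4: the operator $A$.* Let $x_0$ have $z=1$ and all other coordinates zero. For $1\le n\le N$, let $x_n$ have $z=q^n$, $\xi_n=1$ and all other coordinates zero. Thus $\|f(x_0)\|_S=a$.

For $0\le n<N$ define a linear map $Q_n$ as follows. If $y$ has coordinates $z,\xi_k,\zeta_k$, then:

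- the $z$-coordinate of $Q_ny$ is $qz$;
- its $\xi_{n+1}$-coordinate is $q^{-n}z$ if $n$ is one of the $n_i$, and $\zeta_n$ otherwise;
- its remaining coordinates vanish.

The matrix $\mathrm{Id}-Q_n$ is triangular and invertible. Put

$$A(x_n)=(\mathrm{Id}-Q_n)^{-1}f'(x_n)\quad(0\le n<N),\qquad A(x)=f'(x)\quad\text{elsewhere}.$$

We claim that $\|Q_n\|_{\mathcal L(Y_s,Y_s)}\le q$ whenever $x_n\in B_s$. If $n$ is not one of the $n_i$, this follows from (c). If $n=n_i$, then $x_n\in B_s$ forces $s\le s_i$: for $i\ge1$ by (d), and for $i=0$ because $s_0=S$. The claim then follows from (b).

Since $(f'(x_n)-A(x_n))A(x_n)^{-1}=-Q_n$, condition (9) holds. Condition (8) follows from (19) and $1+q\le2$.

Finally, the values of $\chi$ and $\chi'$ at $0$ and $1$ give

$$f(x_n)+f'(x_n)(x_{n+1}-x_n)=Q_nf(x_n).$$

Indeed, both sides have $z=q^{n+1}$, $\xi_{n+1}=1$ and no other nonzero coordinate. So $x_0,\dots,x_N$ are the approximations (2). By (d) and $s_m\le0$, we have $\|x_N-x_0\|_0\ge D_N(0)>R$. $\square$

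If $J$, respectively $I$, is infinite, Proposition 4.1, respectively 4.2, applies to all small $a$. This completes the proof of Theorem 3.1.

**Corollary 4.3.** *Let $\omega_f$ and $\Psi$ satisfy the standing assumptions.*

*(i) Let $\Psi(\delta)=C\delta^{-\tau}$ and $0\le q<1$. The convergence property holds if and only if*
$$\int_0^1\omega_f(t)^{1/\tau}\,\frac{dt}t<\infty.$$
*More precisely, there are $c_1,c_2>0$, depending only on $C,\tau,q$, with the following property for all small $a=W(h)$. A residual at most $a$ guarantees convergence if $\int_0^h\omega_f(t)^{1/\tau}dt/t\le c_1S$, and does not if this integral exceeds $c_2S$.*

*(ii) Let $\omega_f(t)=Kt^\theta$ with $K>0$ and $0<\theta\le1$. For $0<q<1$, the convergence property holds if and only if $\log\Psi$ is integrable near $0$. For $q=0$, it holds if and only if $\log\log\Psi$ is integrable near $0$.*

**Proof.** (i) Here $\gamma=\tau$ and $\lambda=(C\omega_f)^{1/\tau}$. The quotient in the definition of $\mu$ equals $\delta/(\tau\log(\delta/\lambda))$, which is at least $e\lambda/\tau$. Thus $J\ge(e/\tau)I$. Now apply Proposition 3.2 with $\rho=(1+q)/2$, and Proposition 4.1, whose example satisfies (9) for every $q$.

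(ii) Put $v=-\log\omega_f(t)$, so that $dv=-\theta\,dt/t$, and let $\Delta(v)=\Psi^{-1}(e^v)$. Then $\lambda(t)=\Delta(v)$, and for large $v$

$$\frac{\Delta(v)}v\le\mu(t)\le\frac{2\Delta(v/2)}v.$$

The lower bound holds because every admissible $\delta$ is at least $\Delta(v)$ and $\Psi\ge1$. The upper bound comes from the choice $\delta=\Delta(v/2)$.

So $I$ is finite exactly when $\int^\infty\Delta(v)\,dv<\infty$, and $J$ is finite exactly when $\int^\infty\Delta(v)\,dv/v<\infty$. Since $\Delta(v)$ is the measure of the set $\{\log\Psi>v\}$, Fubini's theorem gives the assertion. $\square$

**Remark.** The scales in Propositions 4.1 and 4.2 are built for the purpose, but both kinds of failure also occur in the usual scale. Let $\ell_s$, $0\le s\le1$, be the space of real sequences with $|\xi|_s=\sup_{k\ge1}e^{ks}|\xi_k|<\infty$, and let $u_k$ be the unit sequences.

For Newton's method, take $X_s=Y_s=\ell_s$ and

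$$f(x)_k=k^{-\tau}e^{-2k}\,p(e^{2k}x_k).$$

By (14), condition (8) holds for $A=f'$ with $\Psi(\delta)=C\delta^{-\tau}$. The modulus of continuity of $f'$ is at most

$$2\pi\sup_kk^{-\tau}\min\{1,e^{2k}t\}=O\big(\log^{-\tau}(1/t)\big)\qquad(t\to0).$$

Each of the points $\frac12e^{-2k}u_k$ lies on a cycle of period two, and these points tend to the solution $0$ in $\ell_1$. By Corollary 4.3, any modulus of order $\log^{-\tau'}(1/t)$ with $\tau'>\tau$ would exclude this.

Our last example compares Theorems 2.1 and 3.1, and shows the effect of a fixed relative error. Take $X_s=Y_s=\mathbb R\times\ell_s\times\ell_s$ with the maximum norm. Fix $0<\nu<1$ and $0<q<1$, and put $(\Lambda\xi)_k=e^{-k^\nu}\xi_k$ and

$$f(z,\xi,\zeta)=(z,\ \Lambda\xi,\ \zeta+z\xi),\qquad Q(y_1,y_2,y_3)=q\,(y_1,y_3,0),\qquad A(x)=(\mathrm{Id}-Q)^{-1}f'(x).$$

Then

$$f'(x)^{-1}y=(y_1,\ \Lambda^{-1}y_2,\ y_3-y_1\xi-z\Lambda^{-1}y_2).$$

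Also $k^\nu-k\delta\le\delta^{-\kappa}$, where $\kappa=\nu/(1-\nu)$. Hence, if $R=1$ and $\|x_0\|_1\le1$, conditions (7)–(9) hold with

$$\omega_f(t)=2t,\qquad\Psi(\delta)=10\exp(\delta^{-\kappa}).$$

*If $\nu<1/2$*, then $\kappa<1$. By Corollary 4.3, the approximations converge whenever $\|x_0\|_1$ is small enough.

Theorem 2.1 cannot give this. If $z$ and $z_0$ are the first coordinates of $x$ and $x_0$, the operator

$$A(x_0)^{-1}(f'(x)-A(x))=-f'(x_0)^{-1}Qf'(x)$$

has the eigenvectors $(0,u_k,-z_0u_k)$, with eigenvalues $-q(z-z_0)e^{k^\nu}$. These are unbounded for $z\ne z_0$. So (5) fails in every normed space containing the finitely supported vectors.

The gain persists in finite dimension. Keep only the coordinates $k\le M$. By (11), Theorem 2.1 requires $\omega(r_1)<1$, since otherwise the increments $r_{n+1}-r_n$, $n\ge1$, would not decrease. Evaluating (5) at $x_1$, where $z=qz_0$, we find that in any norm it requires

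$$q(1-q)|z_0|<e^{-M^\nu}.$$

Our smallness condition does not depend on $M$.

*If $\nu>1/2$*, convergence fails from arbitrarily small residuals. Take any $a>0$ and $x_0=\big(a,0,(ae^{-k})_k\big)$, so that $\|f(x_0)\|_1=a$. All the approximations $x_n=(z_n,\xi^{(n)},\zeta^{(n)})$ are defined, and

$$f(x_{n+1})=Qf(x_n)+\big(0,\ 0,\ (z_{n+1}-z_n)(\xi^{(n+1)}-\xi^{(n)})\big).$$

Hence $z_n=aq^n$, $\Lambda\xi^{(1)}=q\zeta^{(0)}$ and

$$\Lambda\xi^{(n+2)}=-a(1-q)q^{n+1}\big(\xi^{(n+1)}-\xi^{(n)}\big).$$

For each $k$, the numbers $\xi_k^{(n)}$, $n\ge1$, alternate in sign. Therefore

$$|\xi_k^{(n+2)}|\ge a(1-q)q^{n+1}e^{k^\nu}\,|\xi_k^{(n+1)}|.$$

Put $N=\lfloor k^\nu/(3\log(1/q))\rfloor$. For large $k$ and $n<N$, the factor on the right is at least $e^{k^\nu/3}$. Since $2\nu>1$, it follows that

$$|\xi_k^{(N+1)}|\ge aq\,\exp\big(Nk^\nu/3-k\big)\longrightarrow\infty\qquad(k\to\infty).$$

Thus the Newton-like approximations are unbounded in $X_0$, however small $q>0$ is. For the same $f$, Newton's method converges from every sufficiently small $x_0\in X_1$, for all $0<\nu<1$.

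## References

[1] I. K. Argyros, *New unifying convergence criteria for Newton-like methods*, Appl. Math. (Warsaw), **29**(2002), 359-369.

[2] I. K. Argyros, *An improved convergence analysis and applications for Newton-like methods in Banach space*, Numer. Funct. Anal. Optim., **24**(2003), 653-672.

[3] I. K. Argyros, *Concerning the convergence of Newton-like methods under weak Hölder continuity conditions*, Funct. Approx. Comment. Math., **31**(2003), 7-22.

[4] I. K. Argyros, S. George, *On the convergence of Newton-like methods using restricted domains*, Numer. Algorithms, **75**(2017), 553-567.

[5] A. D. Brjuno, *Analytical form of differential equations*, Trans. Moscow Math. Soc., **25**(1971), 131-288.

[6] F. Cianciaruso, *Convergence theorems for Newton-like methods for operators with generalized Hölder derivative*, Fixed Point Theory, **5**(2004), No. 1, 21-35.

[7] R. S. Dembo, S. C. Eisenstat, T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., **19**(1982), 400-408.

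[8] J. E. Dennis, *Toward a unified convergence theory for Newton-like methods*, In: Nonlinear Functional Analysis and Applications (L. B. Rall, ed.), 425-472, Academic Press, New York (1971).

[9] I. Ekeland, *An inverse function theorem in Fréchet spaces*, Ann. Inst. H. Poincaré Anal. Non Linéaire, **28**(2011), 91-105.

[10] L. V. Kantorovich, G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford (1982).

[11] J. Moser, *A rapidly convergent iteration method and non-linear differential equations II*, Ann. Scuola Norm. Sup. Pisa, **20**(1966), 499-535.

[12] J. Pöschel, *On elliptic lower dimensional tori in Hamiltonian systems*, Math. Z., **202**(1989), 559-608.

[13] J. Pöschel, *KAM à la R*, Regul. Chaotic Dyn., **16**(2011), 17-23.

[14] W. C. Rheinboldt, *A unified convergence theory for a class of iterative processes*, SIAM J. Numer. Anal., **5**(1968), 42-63.

[15] H. Rüssmann, *On the one-dimensional Schrödinger equation with a quasi-periodic potential*, Ann. New York Acad. Sci., **357**(1980), 90-107.

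[16] T. Yamamoto, *A convergence theorem for Newton-like methods in Banach spaces*, Numer. Math., **51**(1987), 545-557.

[17] J.-C. Yoccoz, *Théorème de Siegel, nombres de Bruno et polynômes quadratiques*, Astérisque, **231**(1995), 3-88.

[18] E. Zehnder, *Generalized implicit function theorems with applications to some small divisor problems, I*, Comm. Pure Appl. Math., **28**(1975), 91-140.
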